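# Faster discovery of contrast subspaces by sparse expansion of product kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Contrast subspace mining asks for the subsets of $d$ attributes in which a query object is most likely in one class relative to another. With $n$ objects, the existing method takes $n2^d$ steps in the worst case. For $n\le 2^{O(d)}$ and every fixed $\varepsilon>0$, we compute the Gaussian kernel likelihoods in all subspaces, each with its own Silverman bandwidth, in deterministic time $2^{\varepsilon d}(2^d+ne^{d/2})$. This omits a factor polynomial in the input and output precision and in the distance of the query from the class means, measured in standard deviations. For $n=2^{\nu d}$, a trade-off between the two terms beats the bound given by current rectangular matrix multiplication for every $\nu>1/4$. For $\nu\ge1$ it gives $n2^{0.486d}$, which is less than the size of the matrices. The same construction preprocesses an integer multilinear polynomial with $N=2^d$ coefficients in time $N^{1+\varepsilon}$ and evaluates it at any integer point in time $N^{0.722}$, up to factors polynomial in the bit length. The base $\sqrt e$ is optimal among stable linear expansions of near-linear size over complex alphabets.

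**Keywords** Contrast subspace · Kernel density estimation · Multipoint evaluation · Symmetric tensor

## 1 Introduction

Suppose that an engineer has logs of crashed and successful simulations and wants to understand a new run. She asks on which combination of parameters the run resembles the crashes and differs from the successes. Duan et al [7] formalized such questions as *contrast subspace mining*. In every subspace, one estimates the density of each class at the query, and one reports the subspaces with the largest ratio.

Their algorithm, CSMiner, prunes many subspaces in practice. Its worst-case cost is still that of exhaustive search, in which each of the $n$ objects is visited in each of the $2^d$ subspaces. Both factors matter: in the six data sets of [7], $n$ lies between $2^{0.5d}$ and $2^{1.2d}$. We ask how much of this work can be shared when nothing can be pruned.

**Challenges:** First, a Gaussian kernel gives every object a nonzero contribution to every subspace. Discarding objects is unsafe, since one object may dominate the denominator of a contrast. Second, the attributes are numerical, so objects need not have any values in common. Third, the bandwidth changes with the subspace, so the kernel is not a product of fixed one-dimensional factors.

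**Our contributions:**

- We construct a dictionary of about $2^d$ vectors in which every product vector over a fixed finite alphabet has an exact expansion with about $e^{d/2}<1.649^d$ terms. Neither exponent depends on the alphabet, and larger dictionaries give shorter expansions (Theorem 3). For stable dictionaries of near-linear size over complex alphabets, $\sqrt e$ is the best possible base (Theorem 2).
- We obtain algorithms for sums of integer product vectors and for online evaluation of multilinear polynomials (Theorem 4).
- We compute all subspace likelihoods of [7] to any prescribed precision with the same exponents (Theorem 1). We assume $n\le2^{O(d)}$, and the time is polynomial in the precision and in the standardized distance of the query. When these are subexponential, the exponent improves on the matrix multiplication method for $n=2^{\nu d}$ with any $\nu>1/4$ (Corollary 1).

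These results are asymptotic. The constants are very large, and we claim no practical speedup.

**Organization:** Sect. 2 discusses earlier work. Sect. 3 defines the problem, states the main theorem and proves the lower bound. Sect. 4 develops the algorithm, Sect. 5 evaluates its exponents, and Sect. 6 concludes.

## 2 Related work

Duan et al [7] showed that contrast subspace mining is hard to approximate and developed pruning rules for it. The related problem of outlying aspect mining has been approached by pruning, beam search and cheaper density estimators [15, 18]. We keep the Gaussian estimator and evaluate every subspace.

For a fixed bandwidth, our problem is the transpose of evaluating a multilinear polynomial at $n$ points. Nüsken and Ziegler [12] applied matrix multiplication to multipoint evaluation. The best bounds we know for that approach follow from the recent exponent $9/4$ [13] and its rectangular versions [3, 17]. We use them as our baseline.

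Kedlaya and Umans [10], Bhargava et al [5] and Ghosh et al [9] obtained nearly linear multipoint evaluation when the degree in each variable is large. Those bounds do not cover degree one. Tabulation methods [5, 6, 21] recover a value from stored values on a grid or a Kakeya set, and in the multilinear case a grid with three values per variable already has $3^d$ entries. We borrow repeated Chinese remaindering from [10], and its combination with Taylor expansion modulo prime powers from [5].

Alman and Li [2] and Ye [20] studied sparse factorizations of Kronecker powers, with constructions for particular matrices such as disjointness and partial match. Theorem 3 gives one trade-off for all matrices with two columns, however many rows they have.

Three further ideas come from quantum information. The small dimension of the symmetric subspace was used to bound stabilizer rank in [14]. Covering a space by random unitary images is a standard use of matrix concentration [1, 4]. The moment bound behind Theorem 2 is the spin-$1/2$ case of the coherent state inequalities in [11], and our constant $1/2$ is the corresponding Wehrl entropy. The new step is to cover a symmetric subspace by images of its *sparse* vectors. This turns an average entropy into an exact expansion for every input.

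## 3 Problem formulation and analysis

### 3.1 Problem definition

Let $O_+$ and $O_-$ be two classes with $n$ objects in total and attributes $1,\dots,d$, and let $q$ be a query. A subspace is a nonempty set $S$ of attributes. For a class $O$, let $\mu_i$ and $\sigma_i^2$ be the mean and variance of attribute $i$, and let $\sigma_S^2=|S|^{-1}\sum_{i\in S}\sigma_i^2$. As in [7], put

$$h_S=\sigma_S\left(\frac{4}{(|S|+2)|O|}\right)^{1/(|S|+4)},\qquad \theta_S=\frac1{2h_S^2},$$

$$G(S)=\sum_{o\in O}\exp\Big(-\theta_S\sum_{i\in S}(q_i-o_i)^2\Big),\qquad L_S(q\mid O)=\frac{G(S)}{|O|(\sqrt{2\pi}h_S)^{|S|}}. \tag{1}$$

Given $k$ and $\delta$, the task is to find the $k$ subspaces with the largest contrast $L_S(q\mid O_+)/L_S(q\mid O_-)$ among those with $L_S(q\mid O_+)\ge\delta$.

We make three assumptions.

- **(A1)** $n\le2^{Cd}$ for a fixed constant $C$.
- **(A2)** All coordinates are integers of at most $\Lambda$ bits. No attribute is constant within a class, so the bandwidths are positive.
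- **(A3)** $|q_i-\mu_i|\le Z\sigma_i$ for every attribute and both classes, where $Z\ge1$ is a parameter.

Running times refer to a random access machine and include the bit cost of arithmetic. We write $\log$ for the binary logarithm and $H$ for the binary entropy function. We use the standard bounds $\binom mc\le2^{mH(c/m)}$ and $\sum_{c\le xm}\binom mc\le2^{mH(x)}$ for $x\le1/2$.

### 3.2 Kernel sums and product vectors

A *letter* is a vector in $\mathbb C^2$. For a word $u=(u_1,\dots,u_d)$ of letters, write $u^\otimes=u_1\otimes\cdots\otimes u_d$. We index the entries of this vector by sets of attributes. If $u_i=(1,a_i)$, the entry at $S$ is $\prod_{i\in S}a_i$. Hence, for a fixed $\theta$, the table

$$F_\theta(S)=\sum_{o\in O}\prod_{i\in S}e^{-\theta(q_i-o_i)^2} \tag{2}$$

is a sum of $|O|$ product vectors. We will add these vectors in a representation in which each of them is sparse.

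**Definition 1** (*Dictionary*) Let $\Sigma$ be a finite set of letters. An *$(N,t)$-dictionary of length $B$* for $\Sigma$ is a list of at most $N$ vectors in $(\mathbb C^2)^{\otimes B}$ such that, for every $u\in\Sigma^B$, the vector $u^\otimes$ is a linear combination of at most $t$ of them.

The dictionary is *$\kappa$-stable* if its vectors have Euclidean norm one and these combinations can be chosen with coefficient vectors of norm at most $\kappa\|u^\otimes\|$. It is *rational* if its vectors are integral and the coefficients are rational.

**Definition 2** (*Profile*) A *profile* is a bounded probability density $p$ on $[0,1]$. Its exponents are

$$\alpha(p)=1+\int_0^1p(x)\log p(x)\,dx,\qquad \beta(p)=\int_0^1p(x)H(x)\,dx.$$

Jensen's inequality gives $\alpha\ge1$. The uniform profile has $\alpha=1$ and $\beta=1/(2\ln2)$, so that $2^\beta=\sqrt e$.

### 3.3 Complexity analysis

Our main result is proved in Sect. 4.

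**Theorem 1** (All subspace likelihoods) *Fix $C$, $\varepsilon>0$ and a profile with exponents $\alpha,\beta$. Under (A1)–(A3), a deterministic algorithm, given an integer $r\ge1$, computes $\ln L_S(q\mid O_+)$ and $\ln L_S(q\mid O_-)$ within $2^{-r}$ for all subspaces $S$ in time*

$$\big(2^{(\alpha+\varepsilon)d}+n\,2^{(\beta+\varepsilon)d}\big)\operatorname{poly}(\Lambda,r,Z).$$

Filtering and sorting this table solves the mining problem up to numerical ties. The selected set is exactly correct if no $\ln L_S(q\mid O_+)$ is within $2^{1-r}$ of $\ln\delta$, and the $k$-th and $(k+1)$-th feasible log-contrasts differ by more than $2^{2-r}$.

Before constructing dictionaries, we determine how sparse a stable one of near-linear size can be.

**Theorem 2** (Lower bound) *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a finite alphabet $\Sigma\subset\mathbb C^2$ such that every $2^{\gamma B}$-stable $(2^{(1+\gamma)B},t)$-dictionary of length $B$ for $\Sigma$ has $t\ge(\sqrt e-\varepsilon)^B$.*

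*Proof* Fix $s\in(0,1)$. If $\phi\in\mathbb C^2$ is a unit vector and $v$ is a uniformly random unit vector, then $|\langle\phi,v\rangle|^2$ is uniform on $[0,1]$. Its moment of order $1+s$ is $1/(2+s)$. Rounding $v$ to a fine net gives a distribution on a finite set $\Sigma$ of unit vectors such that, for all $\phi\in\mathbb C^2$,

$$\mathbb E|\langle\phi,v\rangle|^{2+2s}\le\rho\|\phi\|^{2+2s},\qquad \rho=\frac1{2+s-s^2}.$$

For a word $u$ of $B$ independent letters and any $\phi\in(\mathbb C^2)^{\otimes B}$, we claim that

$$\mathbb E|\langle\phi,u^\otimes\rangle|^{2+2s}\le\rho^B\|\phi\|^{2+2s}. \tag{3}$$

Write $\phi=e_0\otimes\phi_0+e_1\otimes\phi_1$ and $u^\otimes=u_1\otimes w$. Averaging over $u_1$ bounds the left side by $\rho\,\mathbb E(|\langle\phi_0,w\rangle|^2+|\langle\phi_1,w\rangle|^2)^{1+s}$. Minkowski's inequality and induction bound this by $\rho^B(\|\phi_0\|^2+\|\phi_1\|^2)^{1+s}$, which proves (3).

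Now consider a $\kappa$-stable $(N,t)$-dictionary $(\psi_j)$, and let $J$ index the vectors used for $u^\otimes$. Cauchy–Schwarz gives $\sum_{j\in J}|\langle\psi_j,u^\otimes\rangle|^2\ge\kappa^{-2}$. By Hölder's inequality,

$$\sum_j|\langle\psi_j,u^\otimes\rangle|^{2+2s}\ge t^{-s}\kappa^{-2-2s}.$$

Taking expectations and using (3), we get $Nt^s\kappa^{2+2s}\ge\rho^{-B}$. With the parameters of the theorem,

$$t^{1/B}\ge\left(1+\frac{s-s^2}2\right)^{1/s}2^{-\gamma(3+2s)/s}.$$

The first factor tends to $\sqrt e$ as $s\to0$. Choose $s$ small, and then $\gamma$ small. □

Theorem 2 concerns stable dictionaries. It is not a lower bound for arbitrary mining algorithms.

## 4 Mining methods

### 4.1 A baseline method

Split the attributes into two halves. The table (2) is then the product of a $2^{d/2}\times n$ matrix and an $n\times2^{d/2}$ matrix. For $n=2^{\nu d}$, the bound of [3, Theorem 1.2] gives $2^{(M(\nu)+o(1))d}$ arithmetic operations, where

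$$M(\nu)=\begin{cases}1&\text{if }\nu\le1/4,\\[2pt] \nu+\dfrac12+\dfrac1{16\nu}&\text{if }\nu>1/4.\end{cases} \tag{4}$$

No improvement in matrix multiplication can take this method below $n2^{d/2}$, the size of its factors.

### 4.2 A sparse dictionary

Repeated letters allow shorter expansions.

*Example 1* For $v=(1,a)$, the vector $v\otimes v$ generally has four nonzero entries, but

$$v\otimes v=(1-a)\,e_0\otimes e_0+(a^2-a)\,e_1\otimes e_1+a\,(e_0+e_1)\otimes(e_0+e_1).$$

The three vectors on the right do not depend on $a$. The price is that each position now uses three vectors instead of two.

To make this price negligible, we work with *cells* of $b$ positions and with $m$ equal cells at a time. Fix a profile $p$ with exponents $\alpha,\beta$, and fix $\zeta>0$. Define

$$\mathcal C=\Big\{c\in\{0,\dots,m\}^b:\ \sum_{i=1}^bH(c_i/m)\le(\beta+\zeta)b\Big\},\qquad \eta=\frac{|\mathcal C|}{(m+1)^b}.$$

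**Lemma 1** *For all sufficiently large $m$, and then all sufficiently large $b$, we have $\eta\ge2^{-(\alpha-1+\zeta)b}$.*

*Proof* For $0\le j\le m$, let $\pi_j$ be the mass of $p$ on $[j/(m+1),(j+1)/(m+1)]$. This interval contains $j/m$. Since $H$ is uniformly continuous, $\sum_j\pi_jH(j/m)\le\beta+\zeta/2$ for large $m$. Jensen's inequality on each interval gives $\sum_j\pi_j\log((m+1)\pi_j)\le\alpha-1$.

Draw $c_1,\dots,c_b$ independently from $\pi$. For large $b$, the law of large numbers shows that, with probability at least $1/2$, both $c\in\mathcal C$ and

$$\prod_i\pi_{c_i}\le(m+1)^{-b}\,2^{(\alpha-1+\zeta/2)b}.$$

Thus $\eta\ge\frac12 2^{-(\alpha-1+\zeta/2)b}$, which gives the claim for large $b$. □

Let $V=(\mathbb C^2)^{\otimes b}$, with standard basis $e_x$ for $x\in\{0,1\}^b$. The standard basis vectors $e_X$ of $V^{\otimes m}$ are indexed by binary arrays $X$ with $m$ rows and $b$ columns. Call $X$ *light* if its vector of column sums belongs to $\mathcal C$. The number of light arrays is

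$$\sum_{c\in\mathcal C}\prod_i\binom m{c_i}\le(m+1)^b\,2^{(\beta+\zeta)bm}. \tag{5}$$

Let $W\subseteq V^{\otimes m}$ consist of the vectors that are invariant under permuting the entries within each column, independently for different columns. Then $W\cong(\operatorname{Sym}^m\mathbb C^2)^{\otimes b}$ has dimension $(m+1)^b$. It has an orthogonal basis of vectors $s_c$, where $s_c$ is the sum of all $e_X$ with column sums $c$. For every word $u$ of length $b$, the vector $(u^\otimes)^{\otimes m}$ lies in $W$.

A *local map* $g$ on $V$ is a tensor product of $b$ matrices of size $2\times2$. For every local map, $g^{\otimes m}$ preserves $W$.

**Lemma 2** (Covering) *Suppose $\eta>0$, and let $R=\lceil8(1+b\ln(m+1))/\eta\rceil$. There are unitary local maps $g_1,\dots,g_R$ such that every $w\in W$ has an expansion*

$$w=\sum_{j=1}^R\ \sum_{X\text{ light}}y_{j,X}\,g_j^{\otimes m}e_X \tag{6}$$

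*with $\|y\|\le\|w\|$. There are also integral local maps for which every rational $w\in W$ has an expansion (6) with rational $y$.*

*Proof* Let $U=\operatorname{span}\{s_c:c\in\mathcal C\}$. For $g\in SU(2)^b$, let $P_g$ be the orthogonal projection of $W$ onto $g^{\otimes m}U$.

The representation $\operatorname{Sym}^m\mathbb C^2$ of $SU(2)$ is irreducible, so $W$ is an irreducible representation of $SU(2)^b$. For Haar-random $g$, the operator $\mathbb EP_g$ commutes with this representation. Schur's lemma and a comparison of traces give $\mathbb EP_g=\eta I$.

We use the following case of the matrix Chernoff bound [16, Theorem 1.1]. If independent positive semidefinite matrices of order $D$ have norm at most one, and their sum has expectation $aI$, then the least eigenvalue of the sum is at most $a/2$ with probability at most $De^{-a/8}$.

For $R$ independent copies of $P_g$, we have $a=R\eta\ge8(1+\ln\dim W)$. Hence some choice of $g_1,\dots,g_R$ satisfies $A=\sum_jP_{g_j}\succeq I$. Put $w_j=P_{g_j}A^{-1}w$. Then

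$$\sum_jw_j=w,\qquad \sum_j\|w_j\|^2=\langle A^{-1}w,w\rangle\le\|w\|^2.$$

Each $w_j$ lies in the span of the orthonormal vectors $g_j^{\otimes m}e_X$ with $X$ light. This proves the first claim.

In particular, the vectors $g_j^{\otimes m}s_c$ with $c\in\mathcal C$ span $W$. Write their coordinates in the basis $(s_c)$ as a matrix. Some minor of order $\dim W$ is nonzero. This minor is a nonzero polynomial in the entries of the $Rb$ matrices of size $2\times2$, so it is nonzero at some integer point. At that point the vectors are integral and still span $W$. Every rational $w\in W$ is a rational combination of them, and expanding each $s_c$ gives (6). □

**Theorem 3** (Sparse dictionary) *For every profile, every $\varepsilon>0$ and every finite alphabet $\Sigma\subset\mathbb C^2$, there is a length $B$ for which a $1$-stable $(2^{(\alpha+\varepsilon)B},2^{(\beta+\varepsilon)B})$-dictionary exists. If $\Sigma\subset\mathbb Z^2$, there is also a rational dictionary with these parameters.*

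*Proof* Put $\zeta=\varepsilon/3$. Choose $m$ large enough for Lemma 1 and so that

$$\alpha-1+2\zeta+\log(m+1)\le\zeta m.$$

Next choose $b$ large enough for Lemma 1 and so that $R+1\le2^{(\alpha-1+2\zeta)b}$. This is possible because $R=O(b/\eta)$ for fixed $m$. By (5), the number of terms in (6) is at most

$$R(m+1)^b2^{(\beta+\zeta)bm}\le2^{(\beta+2\zeta)bm}. \tag{7}$$

Let $g_0=I$, and let $K$ be the list of the vectors $g_je_x$ for $0\le j\le R$ and $x\in\{0,1\}^b$. Choose an integer $T\ge m|\Sigma|^b/\zeta$ and put $B=bT$. The dictionary is the list of all tensor products of $T$ members of $K$. Its size is $((R+1)2^b)^T\le2^{(\alpha+2\zeta)B}$.

Given $u\in\Sigma^B$, cut it into $T$ cells of length $b$. Form disjoint groups of $m$ cells with equal contents for as long as possible. The cells of a group need not be adjacent, and fewer than $m|\Sigma|^b$ cells remain.

The tensor of each group lies in $W$, so we expand it by (6). We expand each remaining cell in the standard basis, and multiply all these expansions together. Every resulting term places one member of $K$ in each cell, so it belongs to the dictionary wherever the groups are located. By (7), the number of terms is at most

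$$2^{(\beta+2\zeta)B}\cdot2^{bm|\Sigma|^b}\le2^{(\beta+\varepsilon)B}.$$

Different terms occupy different positions in the list, so the norms of the coefficient vectors multiply. The unitary maps of Lemma 2 therefore give a $1$-stable dictionary. The integral maps give a rational one. □

With the uniform profile, Theorem 3 matches Theorem 2.

### 4.3 A reducing-expanding-transforming method

The length $B$ depends on the alphabet, so we must first reduce numerical data to an alphabet of constant size. For an integer $\lambda\ge1$, let

$$\Sigma_\lambda=\{(1,a):a\in\mathbb Z,\ |a|<2^\lambda\}\cup\{(0,1)\}.$$

**Lemma 3** (Alphabet reduction) *Let $\lambda\ge2^{10}$, $\lambda'=\lceil3\log\lambda\rceil$ and $f=\lceil d/\lambda\rceil$. Let $\ell$ range over the first $3\lambda^2$ primes. Then $\lambda'\le\sqrt\lambda$ and $\prod_\ell\ell^f\ge2^{3\lambda d}$. For each $\ell$ and each $u\in\Sigma_\lambda^d$, the vector $u^\otimes$ is congruent modulo $\ell^f$ to an integer combination of at most $2^{H(1/\lambda)d}$ product vectors over $\Sigma_{\lambda'}$. The terms can be listed in time $\operatorname{poly}(d,\lambda)$ each.*

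*Proof* The first two inequalities follow from $3\log\lambda+1\le\sqrt\lambda$ and $\ell\ge2$. The $j$-th prime is at most $2j\ln j$ for $j\ge3$, so $\ell\le\lambda^3\le2^{\lambda'}$. In every letter of the form $(1,a)$, substitute

$$(1,a)=(1,a\bmod\ell)+\ell\lfloor a/\ell\rfloor\,(0,1),$$

and expand the tensor product. Terms that use the second summand at least $f$ times vanish modulo $\ell^f$. The others correspond to sets of at most $f-1\le d/\lambda$ positions. □

**Theorem 4** (Product sums and polynomial evaluation) *Fix $C$, $\varepsilon>0$ and a profile. The following tasks have deterministic algorithms.*

*(a) Given $n\le2^{Cd}$ words $u^{(j)}\in\Sigma_\lambda^d$ and integer weights $|w_j|<2^{\lambda d}$, compute $\sum_jw_j(u^{(j)})^\otimes$ exactly in time $(2^{(\alpha+\varepsilon)d}+n2^{(\beta+\varepsilon)d})\operatorname{poly}(\lambda)$.*

*(b) Preprocess a multilinear polynomial in $d$ variables with $\lambda$-bit integer coefficients in time $2^{(\alpha+\varepsilon)d}\operatorname{poly}(\lambda)$. Then evaluate it exactly at any point with $\lambda$-bit integer coordinates in time $2^{(\beta+\varepsilon)d}\operatorname{poly}(\lambda)$.*

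*Proof* Assume $\varepsilon\le1$. Choose an integer constant $\lambda_*\ge\max(2^{10},C+3)$ such that

$$\sum_{i\ge0}H(2^{-i}/\lambda_*)\le\varepsilon/3. \tag{8}$$

Apply Theorem 3 to $\Sigma_{\lambda_*}$ with $\varepsilon/3$. Let $\Phi$ be the integer matrix whose columns are the dictionary vectors, and let $\Delta$ be a common denominator of the expansion coefficients. These data have constant size and are built into the algorithm. By padding with the letter $(1,0)$, we may assume $d=Bh$ for an integer $h$.

*Part (a) for $\lambda\le\lambda_*$.* Create a zero array $y$ indexed by the columns of $\Phi^{\otimes h}$. For each word, multiply the expansions of its $h$ blocks. Add the resulting coefficients, multiplied by $w_j\Delta^h$, to $y$. This takes at most $2^{(\beta+\varepsilon/3)d}$ updates per word.

The answer is $\Delta^{-h}\Phi^{\otimes h}y$. Following Yates [19], apply $\Phi$ to one tensor position at a time. Both dimensions of $\Phi$ are at most $2^{(\alpha+\varepsilon/3)B}$, so this takes $O(d\,2^{(\alpha+\varepsilon/3)d})$ operations. All integers involved have $O(d)$ bits.

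*Part (a) for $\lambda>\lambda_*$.* For each prime $\ell$ of Lemma 3, replace every word by its expansion and reduce the new weights modulo $\ell^f$. Since $\ell^f\le2^{\lambda'd}$, this is an instance with parameter $\lambda'$. Solve it recursively over the integers. Then combine the residues of each output entry by Chinese remaindering.

Along a path of the recursion, the parameter at least halves at each step. By (8), every instance therefore has $n'\le n2^{\varepsilon d/3}$ words. At an internal node with parameter $\lambda$, the output entries have absolute value less than $n'2^{2\lambda d}\le\frac12 2^{3\lambda d}$, because $\lambda>C+3$. Their residues thus determine them.

The recursion has at most $\lambda^6$ nodes, by induction from $1+3\lambda^2(\lambda')^6\le\lambda^6$. Summing over the nodes, and absorbing polynomial factors in $d$ into $2^{\varepsilon d/3}$, proves (a).

*Part (b).* The value of the polynomial at $(a_1,\dots,a_d)$ is $z^{\mathsf T}u^\otimes$, where $z$ is its coefficient vector and $u_i=(1,a_i)$. By treating signs and binary digits separately, we may assume that $z$ has entries in $\{0,1\}$.

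Store $(\Phi^{\mathsf T})^{\otimes h}z$, computed as above. For a word over $\Sigma_{\lambda_*}$, the value is a known combination of at most $2^{(\beta+\varepsilon/3)d}$ stored entries. For a larger alphabet, use the same recursion on the single word $u$. At a node with parameter $\lambda$ we have $|z^{\mathsf T}u^\otimes|\le2^{\lambda d}$, so Chinese remaindering again recovers each value. At most $\lambda^62^{\varepsilon d/3}$ words are evaluated in total. □

### 4.4 Handling the bandwidths

There may be $2^d-1$ different bandwidths. The next lemma lets polynomially many tables (2) serve all of them.

**Lemma 4** *Let $P\ge1$ be an integer and $\xi\in[P,2P]$. Define $\gamma_l(\xi)$ by*

$$\sum_{j=0}^{4P}\binom\xi j(y-1)^j=\sum_{l=0}^{4P}\gamma_l(\xi)y^l.$$

*This polynomial is within $2^{1-P}$ of $y^\xi$ on $[0,1]$, and $\sum_l|\gamma_l(\xi)|\le2^{6P+2}$.*

*Proof* Let $a=\lfloor\xi\rfloor$. For $j\ge a+1$, bounding the factors of the numerator gives

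$$\left|\binom\xi j\right|\le\frac{(a+1)!\,(j-a-1)!}{j!}=\frac{a+1}a\left[\binom{j-1}a^{-1}-\binom ja^{-1}\right].$$

Hence the binomial series for $y^\xi$ converges uniformly on $[0,1]$. Its tail after $j=4P$ is at most $2\binom{4P}a^{-1}\le2(4P/a)^{-a}\le2^{1-P}$.

For every $j$ we have $|\binom\xi j|\le2^{a+1}\le2^{2P+1}$. The absolute values of the coefficients of $(y-1)^j$ sum to $2^j$. Summing over $j\le4P$ gives the second claim. □

Fix a rational $\tau\in(0,1/2)$ with $H(\tau)\le\varepsilon/2$. Call $S$ *small* if $|S|\le\tau d$, and *large* otherwise. Put

$$E=(1+Z^2)\,d\,2^{2C/\tau},\qquad P=\lceil2E\rceil+r+\lceil\log n\rceil+4,\qquad \lambda=7P+\lceil\log d\rceil+3.$$

**Algorithm 1** Likelihoods in all subspaces

**Input:** query $q$, class $O$, precision $r$
**Output:** $\ln L_S(q\mid O)$ within $2^{-r}$ for every $S$

1. Evaluate (1) directly for every small $S$.
2. For every large $S$, choose a power of two $\vartheta_S$ with $\xi_S=\theta_S/\vartheta_S\in[P,2P]$.
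3. For each distinct value $\vartheta$ chosen in Step 2 and each $l=0,\dots,4P$:
   - approximate every $e^{-l\vartheta(q_i-o_i)^2}$ within $2^{1-\lambda}$ by $2^{-\lambda}a_{o,i}$, where $a_{o,i}$ is an integer in $[0,2^\lambda)$;
   - compute $\widehat F_{l\vartheta}(S)=2^{-\lambda|S|}\sum_o\prod_{i\in S}a_{o,i}$ for all $S$, using Theorem 4(a) with $\varepsilon/2$.
4. For every large $S$, compute $\widehat G(S)=\sum_l\gamma_l(\xi_S)\widehat F_{l\vartheta_S}(S)$, substitute it in (1) and take logarithms.

*Proof of Theorem 1* Run Algorithm 1 on both classes.

*Running time.* There are at most $2^{\varepsilon d/2}$ small subspaces. For each of them, factor the largest summand out of $G(S)$. The remaining sum lies in $[1,n]$, so $\ln G(S)$ can be computed in time $n\operatorname{poly}(d,\Lambda,r)$.

The number $\theta_S^{|S|+4}$ is rational and has polynomial bit length, so the comparisons in Step 2 can be made exactly. By (A2), $n^{-2}\le\sigma_S^2\le2^{2\Lambda+2}$. Hence $|\log\theta_S|=O(\Lambda+\log n)$, and only $O(\Lambda+\log n)$ values of $\vartheta$ occur. Both $P$ and $\lambda$ are polynomial in $d,r,Z$. Step 3 thus makes polynomially many calls to Theorem 4(a), while Steps 2 and 4 take polynomial time per subspace. This gives the stated bound.

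*Accuracy.* Let $S$ be large. By (A3), the average of $\sum_{i\in S}(q_i-o_i)^2$ over $o\in O$ is at most $(1+Z^2)|S|\sigma_S^2$. Moreover, by (A1),

$$\theta_S\sigma_S^2=\frac12\left(\frac{(|S|+2)|O|}4\right)^{2/(|S|+4)}\le n^{2/(|S|+4)}\le2^{2C/\tau}.$$

Jensen's inequality now gives $G(S)\ge e^{-E}$.

Apply Lemma 4 to $y=\exp(-\vartheta_S\sum_{i\in S}(q_i-o_i)^2)$ and sum over the objects:

$$\Big|G(S)-\sum_l\gamma_l(\xi_S)F_{l\vartheta_S}(S)\Big|\le2n2^{-P}.$$

All factors in Step 3 lie in $[0,1]$, so each entry of $\widehat F$ has error at most $nd2^{1-\lambda}$. By Lemma 4 and the choice of $\lambda$, these errors contribute at most $n2^{-P}$. Computing each $\gamma_l(\xi_S)$ within $2^{-P}/(4P+1)$ contributes at most another $n2^{-P}$. Therefore

$$|\widehat G(S)-G(S)|\le4n2^{-P}\le2^{-r-2}e^{-E}\le2^{-r-2}G(S).$$

It follows that $\ln\widehat G(S)$ is within $2^{-r-1}$ of $\ln G(S)$. We evaluate this logarithm and that of the normalizing factor in (1) with total error at most $2^{-r-1}$. □

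## 5 Analytical evaluation

We now compare Theorem 1 with the baseline (4). We use step profiles, whose exponents have closed forms.

Divide $[0,1/2]$ into six intervals at the points $0.02$, $0.05$, $0.1$, $0.2$ and $0.3$. Spread mass $m_j$ uniformly over the $j$-th interval $[x_{j-1},x_j]$ and its mirror image about $1/2$. Then

$$\alpha=1+\sum_jm_j\log\frac{m_j}{2(x_j-x_{j-1})},\qquad \beta=\sum_jm_j\frac{J(x_j)-J(x_{j-1})}{x_j-x_{j-1}},$$

where

$$J(x)=\int_0^xH(t)\,dt=\frac{x-x^2\ln x+(1-x)^2\ln(1-x)}{2\ln2}.$$

**Table 1** Four profiles, with upper bounds $\alpha_i,\beta_i$ on their exponents

| $i$ | Masses $m_j$ (%) | $\alpha_i$ | $\beta_i$ | $\nu_i=\alpha_i-\beta_i$ | $M(\nu_i)-\alpha_i$ |
|---|---|---|---|---|---|
| 1 | 4, 6, 10, 20, 20, 40 | 1 | 0.7214 | 0.2786 | > 0.0029 |
| 2 | 6, 8, 12, 21, 19, 34 | 1.0209 | 0.6753 | 0.3456 | > 0.0055 |
| 3 | 9, 11, 15, 22, 16, 27 | 1.1149 | 0.6101 | 0.5048 | > 0.0137 |
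| 4 | 17, 17, 19, 20, 12, 15 | 1.4856 | 0.4850 | 1.0006 | > 0.0774 |

The first profile is uniform. In Theorem 4(b), it gives preprocessing time $N^{1+\varepsilon}\operatorname{poly}(\lambda)$ and query time $N^{0.722}\operatorname{poly}(\lambda)$ for $N=2^d$.

**Corollary 1** *Assume (A2) and (A3), $n=2^{\nu d}$ for a fixed $\nu>0$, and $\Lambda,r,Z\le2^{o(d)}$. The table of Theorem 1 can be computed in time*

*(a) $O(2^{\varepsilon d}(2^d+ne^{d/2}))$ for every $\varepsilon>0$, which is $O(2^{(1+\varepsilon)d})$ when $n\le(2/\sqrt e)^d$;*

*(b) $O(n2^{0.486d})$ if $\nu\ge1$;*

*(c) $O(2^{cd})$ for some $c<M(\nu)$ if $\nu>1/4$.*

*Proof* Parts (a) and (b) follow from profiles 1 and 4.

For (c), profile 1 covers $1/4<\nu\le\nu_1$, since $M(\nu)-1=(4\nu-1)^2/(16\nu)>0$. Part (b) covers $\nu\ge\nu_4$.

Between these values, mix two consecutive profiles. The exponent $\alpha$ is convex in the profile and $\beta$ is linear. Hence, on $[\nu_i,\nu_{i+1}]$, some mixture has $\max(\alpha,\nu+\beta)$ at most the linear interpolation of $\alpha_i$ and $\alpha_{i+1}$. On the same interval, $M$ lies below its chord by at most $(\nu_i^{-1/2}-\nu_{i+1}^{-1/2})^2/16$. For the three intervals, these amounts are less than $0.0024$, $0.0054$ and $0.0105$. Each is smaller than both adjacent entries in the last column of Table 1. □

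For example, at $n=2^d$ the exponent is $2$ for exhaustive search and $1.5625$ for the baseline. With optimal matrix multiplication the baseline would reach $1.5$. Our exponent is at most $1.486$.

We do not reach time nearly linear in $2^d+n$ for all $n$. Such a bound in Theorem 4(a) would have a strong consequence for Max-Cut. Split a graph on $2d$ vertices into halves $A$ and $A'$, and let $z=2^{d+1}$. For each $Y\subseteq A'$, take a word with weight $z^{\operatorname{cut}(Y)}$ and letters $(1,z^{d+\deg_{A'}(i)-2\deg_Y(i)})$ for $i\in A$, where $\deg_Y(i)$ counts the neighbors of $i$ in $Y$. The entry of the product sum at $S\subseteq A$ is

$$z^{d|S|-\operatorname{cut}_A(S)}\sum_Yz^{\operatorname{cut}(S\cup Y)},$$

where $\operatorname{cut}_A$ counts only edges inside $A$. Its leading base-$z$ digit reveals the best cut extending $S$. Max-Cut on $v$ vertices would then take time $2^{v/2+o(v)}$, whereas the best bound reported in [8] is $2^{(3/4-c)v+o(v)}$ for some $c>0$.

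## 6 Conclusions

Under (A1)–(A3), we computed the likelihoods of a query in all subspaces with about $e^{d/2}$ work per object and about $2^d$ shared work, up to factors polynomial in the precision and in $Z$. More shared work lowers the cost per object further. The method rests on an exact sparse expansion of product vectors, which also evaluates multilinear polynomials online.

Several questions remain. Our upper and lower bounds for stable dictionaries match at near-linear size, and we have not determined the optimum for larger sizes. It would be useful to remove the polynomial dependence on $Z$. Finally, a practical method would need explicit dictionaries of small length.
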